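# Log-Squared Hardness and Approximation of Minimax Dwelling Times for Scalar Targets with Polynomially Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile agent repeats a given cycle of $N$ visits to a set of scalar linear Gaussian targets. It must choose how long to dwell at each visit so as to minimize the largest steady-state estimation variance. Pinto et al. solved this problem for cycles that visit each target once, and left open the optimality of their extension to repeated visits. We determine how well the general case can be solved, up to an arbitrarily small change in the exponent, when the numerical data and the desired variance level are polynomially bounded in $N$. Unless NP has quasi-polynomial-time algorithms, no polynomial-time method comes within a factor $(\log N)^{2-\varepsilon}$ of the optimum, for any $\varepsilon>0$. This holds even when all travel times are equal. Conversely, a deterministic polynomial-time algorithm achieves the factor $O(\log^2N)$. The obstruction requires unstable targets: without them, one linear program achieves the factor two.

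## I. Introduction

In persistent monitoring, a mobile *agent* returns indefinitely to a set of *targets* whose uncertain states evolve in time. Its policy has two parts: a *visiting sequence*, which orders the visits within a cycle, and a *dwelling sequence*, which fixes their durations. Choosing the first is a routing problem, and it is hard even in models without dwelling [1]. Choosing the second is a continuous problem with one variable per visit, and is usually regarded as the easier part.

Several results support this view. When uncertainty accumulates linearly, the speed along a given path can be found by linear programming [2]. Speed control under a Kalman filter model is studied in [3]. Without travel times, a tractable relaxation describes the optimal average cost of scheduling Kalman–Bucy filters [4]. Search durations on simple and sweep cycles are optimized for a detection objective in [5]. Inapproximability is known for Kalman filter sensor selection [6], but there the decisions are discrete and the state has high dimension.

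The closest work is that of Pinto, Welikala, Andersson, Hendrickx and Cassandras [7], which extends [8] and whose model we use. When each target is visited once, they obtain the optimal dwelling sequence for a given period by equalizing peak uncertainties. For scalar targets, they also show that the resulting cost is unimodal in the period. For *unconstrained* visiting sequences, in which targets may recur, they propose a second equalization scheme and leave its convergence and optimality open [7, Sec. V]. To our knowledge, no approximation guarantee or hardness result has been published for that case.

We ask how good any efficient method for unconstrained visiting sequences can be. For scalar targets and linear weights, we prove the following.

- **Lower bound (Proposition 3).** Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, no polynomial-time algorithm achieves the factor $(\log N)^{2-\varepsilon}$. This holds with polynomially bounded data and equal travel times.
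- **Upper bound (Proposition 2).** With polynomially bounded data, including the desired variance level, the factor $O(\log^2N)$ is achievable in polynomial time. For arbitrary data, one factor of $\log N$ becomes the logarithm of a dynamic range.

The two logarithms have different sources. First, an unstable target that has been observed thoroughly can be left alone for logarithmically many time constants. Second, targets on logarithmically many time scales may all need attention during that absence. Our lower bound makes these effects multiply. It composes a hypergraph problem of Holmerin [9] with itself along a tree. Recursive composition of this kind is familiar from the hardness of group Steiner tree [10] and machine minimization [11]. Here it has to be realized with scalar Riccati equations and continuous decisions.

Section II states the problem, and Section III gives basic bounds and treats targets that are not unstable. Section IV presents the algorithm, Section V proves the lower bound, and Section VI concludes.

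## II. Problem Formulation

Target $i$ has a scalar state with drift coefficient $A_i$ and process noise intensity $Q_i>0$. Write $a_i=2A_i$. As in [7], the error variance of its Kalman–Bucy filter satisfies

$$\dot\Omega_i=a_i\Omega_i+Q_i-\eta_i(t)G_i\Omega_i^2, \tag{1}$$

where $G_i>0$ measures the quality of the sensor. The indicator $\eta_i(t)$ equals one while the agent dwells at $i$ and zero otherwise. The target is *unstable* if $a_i>0$.

We are given a visiting sequence $\Xi=[y_0,\dots,y_{N-1}]$, with $N\ge2$, that contains every target. Traveling from visit $k$ to visit $k+1$ takes time $d_k>0$. The decision is the dwelling sequence $\mathcal T=[t_0,\dots,t_{N-1}]$, with $t_k\ge0$. All three sequences are extended periodically to $k\in\mathbb Z$. The cost is

$$J(\Xi,\mathcal T)=\max_i\limsup_{t\to\infty}\Omega_i(t).$$

Linear target weights can be absorbed by rescaling $Q_i$ and $G_i$.

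When the cost is finite, each $\Omega_i$ converges to a periodic solution $\bar\Omega_i$ that does not depend on the initial condition. For observed targets, see [7, Prop. 1]. For the others, this is immediate from (1).

**Definition 1.** An algorithm *achieves the factor* $C$ if, given rational data and a rational level $\rho>0$ such that some dwelling sequence has cost at most $\rho$, it returns one of cost at most $C\rho$. A family of inputs is *polynomially bounded* if all $a_i,Q_i,G_i,d_k$ and $\rho$ are ratios of integers of absolute value $N^{O(1)}$.

A $C$-approximation algorithm in the usual sense achieves the factor $C$, so our lower bound applies to it. Remark 1 addresses the converse.

## III. Properties of the Steady-State Variance

For a window of length $h$ ending at time $t$, define the accumulated noise and the discounted information by

$$\nu_i(h)=Q_i\int_0^he^{a_iu}\,du,\qquad F_i(t,h)=G_i\int_{t-h}^t\eta_i(u)e^{-a_i(t-u)}\,du .$$

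The next lemma is a scalar form of the classical Gramian bounds for the Riccati equation. It says that the variance is small when some recent window contains little noise and much information. Its proof is in Appendix A.

**Lemma 1.** *If $a_i\ge0$ and target $i$ has a positive total dwell-time, then for all $t$ and $h>0$,*

$$\frac1{\bar\Omega_i(t)}\le\frac1{\nu_i(h)}+F_i(t,h),\qquad \bar\Omega_i(t)\le\nu_i(h)+\frac1{F_i(t,h)}.$$

Without unstable targets, it suffices to impose linear constraints of the leaky-bucket type [12].

**Proposition 1.** *If $a_i\le0$ for all $i$, one linear program of polynomial size achieves the factor two.*

*Proof.* Put $\varphi_i(t)=(Q_i+a_i\rho)t-G_i\rho^2\int_0^t\eta_i$, and require

$$\varphi_i(t)-\varphi_i(t')\le\rho\quad\text{for all } i \text{ and all } t'\le t. \tag{2}$$

The function $\varphi_i$ is piecewise linear, and its values at arrivals and departures are affine in $\mathcal T$. Condition (2) holds exactly when $\varphi_i$ does not increase over a full period and (2) holds for breakpoints at most one cycle apart. These are polynomially many linear inequalities.

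By (1), $\dot\Omega_i\ge\dot\varphi_i$ when $\Omega_i\le\rho$, and $\dot\Omega_i\le\dot\varphi_i$ when $\Omega_i\ge\rho$. The first inequality shows that a dwelling sequence of cost at most $\rho$ satisfies (2). The second shows that, under (2), a solution starting below $\rho$ never exceeds $2\rho$. ∎

## IV. Approximating the Optimal Dwelling Sequence

Fix $\rho$, suppose that $\mathcal T^*$ has cost at most $\rho$, and let

$$L=1+\max_i\ln\left(1+\frac{3\max(a_i,0)\,\rho}{Q_i}\right).$$

We first lose a factor $O(L)$ by passing to a covering problem. We then solve that problem within a factor $O(\log N)$.

### A. Reduction to a Covering Problem

We may assume that every $a_i\ge0$. A target with $a_i<0$ and $Q_i\le2\rho|a_i|$ always has steady-state variance at most $2\rho$, so we omit it from the cost. For any other target with $a_i<0$, replace $(a_i,Q_i)$ by $(0,Q_i/2)$. Under $\mathcal T^*$, the old steady-state variance is a supersolution of the new equation. Under any dwelling sequence, twice the new variance is a supersolution of the old equation. The replacement therefore preserves feasibility and loses at most a factor two. If no target remains, there is nothing to prove.

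For each remaining target, choose a rational $h_i$ with $2\rho\le\nu_i(h_i)\le3\rho$. Then $a_ih_i\le L$. Its *scale* $\sigma_i$ is the integer power of two with $h_i\le\sigma_i<2h_i$. Let $\sigma_{\min}$ be the smallest scale.

A visit $m$ to a remaining target $i$ is called a *check*, and has scale $\sigma(m)=\sigma_i$. With $D_{km}=d_k+\dots+d_{m-1}$, define

$$\gamma_{mk}=\begin{cases}2\rho G_ie^{-a_iD_{km}},&k<m,\ y_k=i,\ D_{km}\le h_i,\\ 0,&\text{otherwise.}\end{cases}$$

Among the visits to $i$ that precede $m$, this coefficient is nondecreasing in $k$.

Below, vectors are nonnegative and indexed by $\mathbb Z$, and intervals consist of consecutive integers. We write $u(I)=\sum_{k\in I}u_k$, and abbreviate $u([j,m))$ to $u[j,m)$.

**Lemma 2.** *The periodic vector $w_k=\min(t_k^*,\sigma_{\min})$ is nonzero. For every check $m$ and every $j<m$,*

$$w[j,m)\ge\sigma(m)\quad\Longrightarrow\quad\sum_{k=j}^{m-1}\gamma_{mk}w_k\ge1. \tag{3}$$

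*Proof.* Lemma 1 gives $F_i(t,h_i)\ge1/(2\rho)$ at all times under $\mathcal T^*$, so $w\neq0$. In particular, a target of smallest scale is observed in every time window of length $\sigma_{\min}$. Hence $t_k^*\le\sigma_{\min}$ at visits to all other targets.

Let $i=y_m$, and let $t$ be the arrival time of visit $m$. For a visit $k$ to $i$, let $u_k$ be the length of its intersection with $[t-h_i,t]$. Then $u_k\le w_k$, because either $t_k^*\le\sigma_{\min}$ or $h_i\le\sigma_{\min}$. Moreover, $u_k=0$ if $D_{km}>h_i$. Under the hypothesis of (3), $u_k=0$ also for $k<j$. Thus

$$1\le2\rho F_i(t,h_i)\le\sum_{k=j}^{m-1}\gamma_{mk}w_k.\qquad∎$$

**Lemma 3.** *Let $x$ be periodic and $\theta>0$. Suppose that every check $m$ has an index $j<m$ with*

$$x[j,m)\le14\sigma(m),\qquad\sum_{k=j}^{m-1}\gamma_{mk}x_k\ge\theta. \tag{4}$$

*Then the dwell-times $t_k=x_k/(28L)$ have cost at most $(12+56eL/\theta)\rho$.*

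*Proof.* A variance increases between visits and is monotone during each visit. It therefore suffices to bound it at the arrival time $t$ of a check $m$.

Let $i=y_m$, and increase $j$ until $\gamma_{mj}>0$. This preserves (4) and ensures $D_{jm}\le h_i$. The total dwell-time $\Delta$ in $[j,m)$ is at most $h_i/L$, so $\Delta\le h_i$ and $a_i\Delta\le1$. For $h=D_{jm}+\Delta$, we obtain

$$\nu_i(h)\le e^{a_i\Delta}\nu_i(h_i)+\nu_i(\Delta)\le12\rho,$$

$$F_i(t,h)\ge\frac1{2e\rho}\sum_{k=j}^{m-1}\gamma_{mk}t_k\ge\frac{\theta}{56eL\rho}.$$

Lemma 1 completes the proof. ∎

### B. Light Intervals and Patches

The difficulty in (4) is that the usable windows depend on $x$. We will build $x$ from local solutions, going from slow targets to fast ones. When a local solution fails to exist, we learn a new inequality satisfied by the unknown $w$ and start again. This follows the round-or-cut pattern of [13].

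Guess a power of two $W$ with $W\le w[0,N)\le2W$. By Lemma 2, $w[0,N)$ lies between $1/\sum_k\gamma_{mk}$, for any check $m$, and $N\sigma_{\min}$. There are thus polynomially many guesses.

Set $\gamma_{mk}=0$ for $k<m-N\lceil\sigma(m)/W\rceil$. This preserves (3) and monotonicity. A check is *slow* if $\sigma(m)>W$. Let $\Sigma$ be the set of scales of the other checks. Then $|\Sigma|\le1+\log_2N$, and we put

$$\theta=\frac1{45(|\Sigma|+1)}.$$

The algorithm keeps a list $\mathcal B$ of pairs $(I,\sigma)$, where $I$ is an interval with $|I|\le N$. The list is closed under shifts by $N$. A vector $u$ is *admissible* if $u(I)\le\sigma$ for all $(I,\sigma)\in\mathcal B$. Initially, $\mathcal B$ consists of the pairs $(\{k\},\sigma_{\min})$, so $w$ is admissible.

We say that $u$ *serves $C$ at scale $\sigma$* if $\sum_k\gamma_{mk}u_k\ge1$ for every check $m\in C$ of scale $\sigma$.

**Definition 2.** For $\sigma\in\Sigma$, an interval $C$ with $|C|\le N$ is *$\sigma$-light* if both of the following hold:

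1. Some admissible $u$ with $u(\mathbb Z)\le3\sigma$ serves $C$ at scale $\sigma$.
2. For every $\sigma'<\sigma$ in $\Sigma$, the interval $C$ splits into at most $3\sigma/\sigma'$ intervals that are $\sigma'$-light.

Given an interval $C^-$ immediately preceding $C$, a *patch* is a vector $u$ supported on $C^-\cup C$ that serves $C$ at scale $\sigma$, has $u(\mathbb Z)\le3\sigma$, and is such that $u/2$ is admissible.

By induction on $\sigma$, subintervals of $\sigma$-light intervals are $\sigma$-light.

**Lemma 4.** *Suppose that $w$ is admissible, $\sigma\in\Sigma$ and $|C|\le N$.*

*(a) If $w(C)\le\sigma$, then $C$ is $\sigma$-light. If $w(C)\le b$ with $b\ge\sigma$, then $C$ splits into at most $3b/\sigma$ intervals that are $\sigma$-light.*

*(b) If $C$ is $\sigma$-light and $w(C^-)\ge\sigma$, then a patch exists.*

*Proof.* (a) Split an interval of weight at most $b$ greedily into maximal pieces of weight at most $\sigma$. This is possible because $w_k\le\sigma_{\min}$. Two consecutive pieces weigh more than $\sigma$, so there are at most $2b/\sigma+1\le3b/\sigma$ pieces. The second assertion thus follows from the first.

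We prove the first by induction on $\sigma$. The splitting just described gives condition 2. For condition 1, take the largest $j$ with $w[j,\min C)\ge\sigma$, and restrict $w$ to $[j,\max C]$. The result has total at most $3\sigma$ and serves $C$ by (3).

(b) The idea is to replace old observations by more recent ones borrowed from $w$. Let $u^0$ witness condition 1, and let $u^1$ be its restriction to $C^-\cup C$. For each target $i$, let $b_i$ be the total of $u^0$ over the visits to $i$ that precede $C^-$.

Define $u^2$ by copying $w$ on the visits to $i$ in $C^-\cup C$, from left to right, until the copied total reaches $b_i$ or the visits run out. The last entry may be copied partially. Then $u=u^1+u^2$ has total at most $u^0(\mathbb Z)\le3\sigma$. Also, $u/2$ is admissible, since $u\le u^0+w$.

Consider a check $m\in C$ of scale $\sigma$ with $y_m=i$. If the copied total has not reached $b_i$ before $m$, then $u^2$ agrees with $w$ on the visits to $i$ in $[\min C^-,m)$, and (3) applies. Otherwise, the mass $b_i$ has been moved to later visits that still precede $m$. Monotonicity then gives $\sum_k\gamma_{mk}u_k\ge\sum_k\gamma_{mk}u^0_k\ge1$. ∎

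### C. The Algorithm

**Algorithm 1: Computing a dwelling sequence for a given $W$**

1. Find a periodic admissible $u$ with $u[0,N)\le2W$ and $\sum_k\gamma_{mk}u_k\ge1$ for all slow checks. Set $x\leftarrow\theta u$.
2. For each $\sigma\in\Sigma$ in decreasing order, perform *stage $\sigma$*:
   - Split $[0,N)$ from left to right into maximal intervals $C$ that are $\sigma$-light and have $x(C)\le\sigma$. These intervals and their shifts by multiples of $N$ are the *cells*.
   - For each cell $C\subseteq[0,N)$, let $C^-$ be the union of the six preceding cells, and find a patch. If none exists, add $(C^-,\sigma)$ and its shifts to $\mathcal B$ and return to step 1.
   - Add to $x$ the sum of all these patches and their shifts, multiplied by $\theta$.
3. Return $t_k=x_k/(28L)$.

The next lemma limits the number of patches that can affect one interval.

**Lemma 5.** *Let $|I|\le N$, and suppose that $I$ splits into $p$ intervals that are $\sigma$-light. Let $x$ have its value at the start of stage $\sigma$. Then at most $p+2x(I)/\sigma+8$ patches of that stage meet $I$.*

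*In particular, if $b\ge\sigma$, $p\le3b/\sigma$ and $x(I)\le2b$, the stage increases $x(I)$ by at most $45\theta b$.*

*Proof.* For a cell $C$, let $C^+$ be $C$ together with the next index. Every cell meeting $I$, except possibly the first and the last, has $C^+\subseteq I$. At most one such cell ends a period.

For each of the others, maximality implies that $C^+$ is not $\sigma$-light or that $x(C^+)>\sigma$. In the first case, $C^+$ straddles one of the $p-1$ splitting points, and distinct cells straddle distinct points. The second case occurs at most $2x(I)/\sigma$ times, because an index lies in at most two of the sets $C^+$.

Thus at most $p+2x(I)/\sigma+2$ cells meet $I$. Only their patches and those of the next six cells can meet $I$. Under the additional hypotheses, this gives at most $15b/\sigma$ patches, each of total at most $3\sigma$. ∎

**Proposition 2.** *For scalar targets, a deterministic polynomial-time algorithm either returns a dwelling sequence of cost $O(L\log N)\rho$ or correctly reports that none has cost at most $\rho$. On polynomially bounded inputs, it achieves the factor $O(\log^2N)$.*

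*Proof.* Assume first that $\mathcal T^*$ exists and that $W$ is guessed correctly. Consider a pass of Algorithm 1 that begins with $w$ admissible. Step 1 is feasible, since $u=w$ is a solution.

*The vector $x$ stays admissible.* We use induction over the stages. Let $(I,b)\in\mathcal B$, so that $w(I)\le b$. Step 1 contributes at most $\theta b$ to $x(I)$. A stage $\sigma\le b$ contributes at most $45\theta b$, by Lemmas 4(a) and 5. At a stage $\sigma>b$, the interval $I$ is $\sigma$-light, so at most 11 patches meet it. Each has weight at most $2b$ on $I$, and the stage contributes at most $22\theta b$.

The sum is at most $45(|\Sigma|+1)\theta b=b$. In particular, $x_k\le\sigma_{\min}$ throughout. Singletons are light by Lemma 4(a), so the cells are well defined.

*Every restart adds a new valid inequality.* If a cell $C$ does not end a period, maximality and Lemma 4(a) give $(w+x)(C^+)>\sigma$. Hence any three consecutive cells have $(w+x)$-weight at least $\sigma$. This also holds when the period is a single cell, because $w[0,N)\ge\sigma$. It follows that $(w+x)(C^-)\ge2\sigma$.

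If no patch exists, Lemma 4(b) gives $w(C^-)<\sigma$. Thus $|C^-|<N$, and $w$ remains admissible after the update. Moreover, $x(C^-)>\sigma$, so the pair was not already in $\mathcal B$. There are consequently at most $N^2|\Sigma|$ restarts.

*A completed pass satisfies (4).* A cell $C$ of stage $\sigma$ has $x(C)\le\sigma$ when it is formed. By condition 2 and Lemma 5 with $b=\sigma$, that stage and each later stage add at most $45\theta\sigma$. Inductively, $x(C)\le2\sigma$ throughout. A check of scale $\sigma$ in $C$ therefore satisfies (4) with $j=\min C^-$.

Similarly, step 1 contributes at most $2\theta W$ to $x[0,N)$, and Lemmas 4(a) and 5 with $b=2W$ show that $x[0,N)\le2W$ throughout. A slow check therefore satisfies (4) with $j=m-N\sigma(m)/W$. Lemma 3 now gives the cost $O(L\log N)\rho$.

*Implementation.* Step 1, condition 1 and the search for a patch are linear programs with $O(N)$ relevant variables. Condition 2 is decided by greedy splitting, treating the scales in increasing order.

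We replace the $\gamma_{mk}$ by rational upper approximations within a factor two, and take running maxima to preserve monotonicity. For a slow check, only the sums over residue classes modulo $N$ are needed, and these are finite geometric series. The approximations have polynomial bit length, preserve (3), and lose at most a factor two in Lemma 3.

Finally, we try every $W$. A run is abandoned if step 1 fails, if the cells cannot be formed, or if a proposed pair has length greater than $N$ or is already listed. An output is accepted only after (4) is verified with the indices $j$ above. If no output is accepted, then $\mathcal T^*$ does not exist.

On polynomially bounded inputs, $L=O(\log N)$. ∎

**Remark 1.** If no level is supplied, start from a positive lower bound on the optimal cost $J^*$, such as a steady-state variance under permanent observation, and double $\rho$ until the algorithm succeeds. This gives an $O(L\log N)$-approximation, with $L$ evaluated at $2J^*$, in time polynomial in the input length and $\log(2+J^*)$. The constants are large and have not been optimized.

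## V. A Lower Bound for Unconstrained Visiting Sequences

A hypergraph $(V,E)$ is *2-colorable* if some map $\chi:V\to\{0,1\}$ takes both values on every edge. A set of vertices is *independent* if it contains no edge. We use the following theorem of Holmerin [9]; see also [14, Sec. 1].

> For every constant $\beta>0$, it is NP-hard to distinguish 2-colorable 4-uniform hypergraphs on $n$ vertices from those with no independent set of more than $\beta n$ vertices.

Our construction uses one mechanism repeatedly. If the agent spends a long time on a certain block of visits, some targets lose their stored information. Restoring it forces the agent to spend a long time on blocks of a smaller scale, and these blocks must meet every hyperedge.

Given a 2-coloring, the resulting demands can be kept apart. If all independent sets are small, their number nearly doubles at each level of the recursion. They eventually collide in a stretch of the route where one further target cannot be observed.

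### A. The Construction

Let $(V,E)$ be a 4-uniform hypergraph on $n$ vertices, and put $P=n^5$. The depth $r\ge1$ satisfies $2^r\le(\ln n)^q$ for a constant $q$.

**Labels and scales.** A *label* is a binary word of length at most $r$. List the labels by decreasing length, beginning with $o=0^r$ and ending with the empty word $\emptyset$. Give $o$ the scale $s_o=P^{7\cdot2^r}$, and give each subsequent label $P^7$ times the preceding scale. Thus $s_\emptyset=s_o^3/P^{14}$. Set

$$\ell=\lfloor\ln s_o\rfloor,\qquad\Lambda=4\ell,$$

and choose an integer $K$ with $e^\Lambda\le K\le2e^\Lambda$. Note that $e^\Lambda\ge s_\emptyset$.

**Targets.** The *main targets* are listed below. Each has a time constant $s$ and parameters $a=1/s$ and $Q=1/(Gs^2)$. Some also have a *demand* $f$.

| Target | Label | $s$ | $f$ | $G$ |
|---|---|---|---|---|
| Hub | none | $1$ | none | $P^3$ |
| Guard | $o$ | $s_o$ | none | $P^3$ |
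| Leaf target $\alpha$, for $\alpha\ne o$ of length $r$ | $\alpha$ | $s_\alpha$ | $\ell s_o$ | $K/f$ |
| Edge target $(\alpha,b,\mathsf e)$, for $\alpha$ of length below $r$, $b\in\{0,1\}$, $\mathsf e\in E$ | $\alpha$ | $s_\alpha$ | $P^3s_{\alpha b}$ | $K/f$ |

We take $n$ large enough that $P\ge100$ and that $4^r$, $\Lambda$ and the number of main targets are all at most $P$. Every target with a demand then satisfies

$$P^{14}\le f\le s/P^4,\qquad G\ge P^4. \tag{5}$$

Each main target other than the hub also has a *substitute*, which is a target with $a=-1$ and $Q=G=1$. The steady-state variance of a substitute never exceeds one.

**Rounds.** A *round* has one position for each main target, in a fixed order. At that position the agent visits either the target, which is then *present*, or its substitute. The network is complete and has equal travel times, chosen so that each round contains $P^{-5}$ units of travel.

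**The visiting sequence.** A *node* is a word $\omega$ over $V$ of length $j\le r$. Its *segment* consists of three consecutive parts.

1. If $j\ge1$, then for each label $\alpha$ of length $j$, in order of decreasing scale, there is a *warm-up* followed by a *block* $B(\omega,\alpha)$. Each has $P^5s_\alpha$ rounds.
2. The *core* is the concatenation of the segments of $\omega v$ over $v\in V$ if $j<r$. If $j=r$, it has $\ell s_o$ rounds.
3. The *delay* has $P^5\Lambda\max_{|\alpha|=j}s_\alpha$ rounds.

The sequence $\Xi$ is the segment of the empty node. It remains to say which targets are present in each round.

For $|\alpha|=|\omega|\ge1$, the *test of $\alpha$ at $\omega$* begins with $B(\omega,\alpha)$. For $\alpha\ne o$, it ends after the first $P^5\Lambda s_\alpha$ rounds of the delay of $\omega$. For $\alpha=o$, it ends with the core. The test of $\emptyset$ is the whole cycle.

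The hub is always present. A target with label $\alpha$ is present in every round outside the tests of $\alpha$. During the test at $\omega$, it is present only in the following rounds:

- rounds $s_\alpha,2s_\alpha,\dots,P^5s_\alpha$ of $B(\omega,\alpha)$, if $\alpha\ne\emptyset$;
- all rounds of the four blocks $B(\omega v,\alpha b)$ with $v\in\mathsf e$, if it is the edge target $(\alpha,b,\mathsf e)$;
- all rounds of the core, if it is a leaf target.

### B. The Cost of the Constructed Instance

A 2-coloring tells the agent to spend a long time on just one block of each nonempty node. Checking that this suffices is a matter of bookkeeping, which we defer to Appendix B.

**Lemma 6.** *The sequence has length $s_o^2\le N\le s_o^3$, and the data are polynomially bounded. If the hypergraph is 2-colorable, some dwelling sequence has cost at most $600$.*

For the converse, fix any dwelling sequence. Call $\alpha$ *exhausted at $\omega$* if $B(\omega,\alpha)$ lasts at least $\Lambda s_\alpha$. By convention, $\emptyset$ is exhausted at the empty node. For $|\alpha|=|\omega|+1$, put

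$$X(\omega,\alpha)=\{v\in V:\alpha\text{ is exhausted at }\omega v\}.$$

**Lemma 7.** *Let $0<\beta\le1/8$, and define*

$$\lambda_0=\tfrac18\,2^r\big((2-4\beta)^r-1\big).$$

*If the dwelling sequence has cost $\lambda<\lambda_0$, then some set $V\setminus X(\omega,\alpha)$ is independent and has more than $\beta n$ vertices.*

*Proof.* For a main target, define its discounted observation time by

$$Z(t)=\int_{-\infty}^t\eta(u)e^{-(t-u)/s}\,du\le s. \tag{6}$$

Letting $h\to\infty$ in Lemma 1, and using $\lambda\le4^r\le P$, gives

$$GZ(t)\ge1/\lambda\ge1/P\quad\text{for all }t. \tag{7}$$

Applied to the hub, this shows that every visit to another target lasts at most $4\ln P\le P$.

*Exhaustion removes stored information.* Let $\alpha$ be exhausted at $\omega$, and consider a target with label $\alpha$. It has $P^5$ visits in $B(\omega,\alpha)$ and none between that block and the core. At the start of the core, therefore,

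$$Z\le s_\alpha e^{-\Lambda}+P^6\le2P^6. \tag{8}$$

For $\alpha=\emptyset$, the delay of the preceding cycle gives the same bound.

Suppose that $\alpha\ne o$. After the core, the target is absent during at least $\Lambda s_\alpha$ units of travel. By (7) and $G\le2e^\Lambda/f$, it must leave the core with $Z\ge f/(2\lambda)$. By (5) and (8), its total dwell-time in the core is at least

$$\frac f{2\lambda}-2P^6\ge\frac f{4\lambda}. \tag{9}$$

*Exhaustion spreads to every edge.* Let $\alpha$ be exhausted at $\omega$, with $|\omega|<r$. Apply (9) to the target $(\alpha,b,\mathsf e)$. One of its four blocks must last at least

$$\frac{P^3s_{\alpha b}}{16\lambda}\ge\Lambda s_{\alpha b}.$$

Thus $X(\omega,\alpha b)$ meets every edge, and its complement is independent. Suppose, for a contradiction, that every such complement has at most $\beta n$ vertices.

*Many exhausted labels meet.* Suppose that $k$ labels, including $0^j$, are exhausted at a node $\omega$ of length $j<r$. Their $2k$ extensions give $2k$ sets $X(\omega,\alpha b)$, each missing at most $\beta n$ vertices.

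The set $X(\omega,0^{j+1})$ has at least $n/2$ vertices. By averaging, one of its vertices $v$ is missed by at most $4\beta k$ of the $2k$ sets. At $\omega v$, at least $(2-4\beta)k$ labels are exhausted, including $0^{j+1}$.

Starting from the empty node, we reach a node of length $r$ at which $o$ and at least $\kappa=(2-4\beta)^r-1$ other labels are exhausted.

*The guard cannot wait.* By (9), the core of this node lasts at least $\kappa\ell s_o/(4\lambda)$. The guard enters it with $Z\le2P^6$ and is absent throughout. By (7),

$$\frac{\kappa\ell}{4\lambda}\le\ln(2P^{10})\le11\ln P.$$

Since $\ell\ge6\cdot2^r\ln P$, we get $\lambda\ge\frac6{44}2^r\kappa>\lambda_0$, a contradiction. ∎

**Proposition 3.** *Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, no polynomial-time algorithm achieves the factor $(\log N)^{2-\varepsilon}$. This holds for scalar targets, polynomially bounded inputs, and complete networks with equal travel times.*

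*Proof.* Choose $\beta\le1/8$ small enough, and then $q$ large enough, that

$$q\log_2(4-8\beta)>(2-\varepsilon)(q+1).$$

Given a hypergraph, take the largest $r$ with $2^r\le(\ln n)^q$. By Lemma 6,

$$\ln N=\Theta\big((\ln n)^{q+1}\big),\qquad\lambda_0=\Theta\big((\ln n)^{q\log_2(4-8\beta)}\big).$$

Hence $600(\log N)^{2-\varepsilon}<\lambda_0$ for large $n$.

Run the supposed algorithm with $\rho=600$, stopping it if it exceeds its time bound. Compute the sets $X(\omega,\alpha)$ from its output. Accept if one of their complements is independent and has more than $\beta n$ vertices.

Lemmas 6 and 7 show that every 2-colorable hypergraph is accepted. A hypergraph with no such independent set is never accepted. The procedure takes time $N^{O(1)}=n^{\mathrm{polylog}\,n}$, so Holmerin's theorem gives the claim. ∎

**Remark 2.** For fixed $r$, the reduction is polynomial, so it also excludes every constant factor unless $\mathrm P=\mathrm{NP}$. The hard sequences visit their main targets very many times. Our results do not determine the complexity when the number of visits per target is bounded, or when the sequence comes from a particular routing heuristic.

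## VI. Conclusion

For scalar targets and polynomially bounded inputs, the best polynomial-time guarantee for minimax dwelling on a given visiting sequence is $(\log N)^{2}$ up to an arbitrarily small change in the exponent, unless NP has quasi-polynomial-time algorithms. Under that assumption, no polynomial-time method, including any refinement of peak equalization, extends the single-visit optimality of [7] to all visiting sequences. The lower bound applies equally to the vector and multi-agent models that contain ours. The upper bound is proved only for one agent and scalar targets, and we leave its extension to vector states open.

## Appendix

### A. Proof of Lemma 1

Drop the index $i$. Fix the left end of the window, and regard $\nu$ and $F$ as functions of its right end. Then $\dot\nu=a\nu+Q$ and $\dot F=-aF+G\eta$.

The precision $p=1/\bar\Omega$ solves $\dot p=-ap-Qp^2+G\eta$. The function $z=1/\nu+F$ starts at $+\infty$ and satisfies

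$$\dot z=-az-Q/\nu^2+G\eta\ge-az-Qz^2+G\eta.$$

Scalar comparison gives $p\le z$.

The second bound is trivial while $F=0$. From the time at which $F$ becomes positive, $z=\nu+1/F$ starts at $+\infty$ and satisfies

$$\dot z=az+Q-G\eta/F^2\ge az+Q-G\eta z^2.$$

Comparison with (1) gives $\bar\Omega\le z$. ∎

### B. Proof of Lemma 6

**Two speeds.** In a *fast* round, each position receives dwell-time $P^{-7}$, so the round lasts at most $P^{-5}(1+1/P)$. In a *slow* round, each position receives $P^{-2}$, and one designated position receives additional time so that the round lasts exactly one unit. This surplus is at least $1/2$. In either case, a present target is observed for at least a fraction $1/(2P^2)$ of the round.

Warm-ups and delays will always be fast. A fast warm-up or block of label $\alpha$ lasts at most $2s_\alpha$. The part of a delay that lies in a test of $\alpha$ lasts at most $(\Lambda+1)s_\alpha$.

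**Durations and size.** Let $S_j=\max_{|\alpha|=j}s_\alpha$. We claim that, whichever other rounds are slow, the segment of a node of length $j$ lasts at most $3P^5S_j$. We also claim that its core lasts at most $s_\alpha/2$ for every label $\alpha\ne o$ of length $j$.

Use downward induction on $j$. The core lasts at most $\ell s_o$ if $j=r$, and at most $3nP^5S_{j+1}$ otherwise. Both are at most $s_\alpha/2$, because successive scales differ by the factor $P^7$. The whole segment therefore lasts at most

$$\big(2(2+P^5)+1+\Lambda+1\big)S_j\le3P^5S_j.$$

The warm-ups and blocks between $B(\omega,\alpha)$ and the core last at most $2(2+P^5)s_\alpha/P^7\le s_\alpha/2$. For $\alpha\notin\{o,\emptyset\}$, it follows that

$$\text{the core of }\omega\text{ ends at most }s_\alpha\text{ after }B(\omega,\alpha)\text{ ends.} \tag{10}$$

The full cycle lasts at most $(\Lambda+2)s_\emptyset$. Each round lasts at least $P^{-5}$ and has at most $P$ visits. Hence

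$$s_o^2\le s_\emptyset\le N\le P^6(\Lambda+2)s_\emptyset\le s_o^3.$$

Since $K\le2s_o^4$, all data are polynomially bounded.

**The dwelling sequence.** Let $\chi$ be a 2-coloring. At the node $\omega=v_1\cdots v_j$, call the label $\chi(v_1)\cdots\chi(v_j)$ *selected*. For $j\ge1$, make its block slow, and give the surplus to the hub. If $j=r$ and the selected label is not $o$, make the core slow as well, and give the surplus to the selected leaf target. All other rounds are fast.

With $Z$ as in (6), we show that every main target satisfies

$$GZ(t)\ge e^{-5}\quad\text{for all }t. \tag{11}$$

**Demands are met.** If $\alpha\ne o$ is selected at $\omega$, each target with label $\alpha$ receives dwell-time at least $f/2$ in the core. For a leaf target, this comes from the surplus. For $(\alpha,b,\mathsf e)$, some $v\in\mathsf e$ has $\chi(v)=b$. The block $B(\omega v,\alpha b)$ is then slow and provides $P^5s_{\alpha b}P^{-2}=f$. Since the core lasts at most $s_\alpha$, the target leaves it with

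$$GZ\ge e^{\Lambda-1}/2. \tag{12}$$

For $\alpha=\emptyset$, the bound on the cycle length now gives (11).

**During the other tests.** We show that $GZ\ge e^{-4}$ throughout each test of a label $\alpha\ne\emptyset$. The warm-up leaves $Z\ge e^{-2}s_\alpha/P^2$. By (5), the test thus begins with $GZ\ge e^\Lambda$ if $\alpha\ne o$. For the guard, it begins with $GZ\ge s_o\ge e^\ell$.

Suppose that $\alpha$ is not selected. If $\alpha\ne o$, the test lasts at most $(\Lambda+4)s_\alpha$, by (10). If $\alpha=o$, it lasts at most $(\ell+2)s_o$. The initial information suffices in both cases.

Suppose that $\alpha$ is selected. Its block is slow, and the target is observed for time $P^{-2}$ once every $s_\alpha$ time units, including in the last round. The core ends at most $s_\alpha$ after the block. This follows from (10) if $\alpha\ne o$, and from the core being fast if $\alpha=o$. Until the core ends, therefore,

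$$GZ\ge GP^{-2}e^{-2}\ge1.$$

This completes the test for the guard. For the other targets, (12) gives $GZ\ge e^{-2}/2$ during the remaining part of the test.

**Outside the tests.** Here the target is present in every round, and $G\ge P^3$. Suppose that a round of duration $\tau\le1$ begins with $GZ\ge c$, where $c\le1$. Then it ends with

$$GZ\ge e^{-\tau/s}\left(c+\frac{G\tau}{2P^2}\right)\ge c\,e^{-\tau/s}(1+2\tau/s)\ge c,$$

and $GZ\ge c/e$ during the round. Taking $c=e^{-4}$ proves (11) for all labeled targets.

For the hub, every time interval of length three contains complete rounds of total duration at least one. Hence $GZ\ge Pe^{-3}/2\ge1$.

**The variance.** Put $c=e^{-5}$ and $h=s\ln(2Gs/c)$. Observations older than $h$ contribute at most $Gse^{-h/s}=c/2$ to $GZ$. By (11), $F(t,h)\ge c/2$. Also, $\nu(h)\le Qse^{h/s}=2/c$. Lemma 1 gives $\bar\Omega\le4e^5<600$ for every main target, and the substitutes have variance at most one. ∎
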